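\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}

\title{Exact modal recovery in entropy-regularized portfolio choice and control:\\ A rigidity theorem for Gibbs policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

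\begin{abstract}
Entropy-regularized reinforcement learning trains a randomized policy and then executes its mode or its mean. In the frictionless Merton problem with a constraint on the policy mean, this is known to return the classical optimal portfolio at positive temperature. We determine how far such exact recovery extends. Our main result is a rigidity theorem: in any dimension and at a single temperature, a regular Gibbs family whose mean is a mode under every linear tilt must be Gaussian. Neither smoothness nor convexity is assumed. The result is a positive-temperature counterpart of the J\"orgens--Calabi--Pogorelov theorem. It implies that mean-constrained modal deployment is exact, or even feasible, for all returns and position limits only when market frictions are quadratic. It also implies that modal deployment for drift-controlled diffusions is exact for all payoffs if and only if the action cost is quadratic. We further show that exact recovery of consumption at constant temperature characterizes logarithmic utility, and we bound the loss of modal deployment by the square of the temperature for strongly convex action costs with bounded Hessian.
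\end{abstract}

\section{Introduction}

Position limits and nonlinear trading costs are standard features of continuous-time portfolio theory; see \citet{CK92} and \citet{CC98}. When the market coefficients are unknown, a growing literature approaches portfolio choice through the exploratory formulation of \citet{WZZ20} and the associated reinforcement learning (RL) algorithms, such as the $q$-learning of \citet{JZ23}. The agent randomizes her actions and receives an entropy reward. The reward is only a training device, so a deterministic control must eventually be extracted from the learned distribution.

In several models this extraction is exact. The mean of the optimal Gaussian policy is the classical control in the linear--quadratic problem of \citet{WZZ20} and in the mean--variance problem of \citet{WZ20}. \citet{DDJZ25} and \citet{LWZ26} obtain the same property, the latter under no-shorting constraints, by dropping the entropy and prescribing Gaussian noise. The closest work is \citet{LYYZ26}. They keep the entropy, impose no-shorting on the mean of the portfolio policy, and deploy the mode. They show that the mode is the classical constrained portfolio under CRRA and logarithmic utility. In the logarithmic case, the mode of their Gamma consumption policy is also the classical consumption rate.

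Outside these models, optimal policies are rarely Gaussian. \citet{HLLZ26a,HLLZ26b} derive Gamma, Beta, Dirichlet and other families, and observe that the mode always has the functional form of the classical feedback. This does not make it the classical control, for two reasons. A constraint on the mean need not be inherited by the mode, and the entropy changes the value function at which the feedback is evaluated. For which problems, then, is the extracted control exact?

We answer this question for markets with convex frictions and for drift-controlled diffusions. Both cases lead to the densities proportional to $\exp\{(p^\top u-L(u))/\lambda\}$, where $L$ is the action cost and $\lambda$ is the temperature. We show that each of the two obstructions disappears precisely when the mean equals the mode for every $p$, or equivalently when
\begin{equation}\label{eq:intro}
 \lambda\log\int_{\mR^m}\exp\Big(\frac{p^\top u-L(u)}{\lambda}\Big)\,\md u
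 -\sup_{u\in\mR^m}\{p^\top u-L(u)\}
 \quad\text{does not depend on }p.
\end{equation}
Our main theorem states that the only solutions of \eqref{eq:intro} are quadratic.

The difficulty is that $\lambda$ is fixed. If \eqref{eq:intro} held for all small $\lambda$ and $L$ were smooth, Laplace's method would give the Monge--Amp\`ere equation $\det D^2L=\text{const}$. Exactness across a range of the asymptotic parameter has been studied for saddlepoint approximations by \citet{Dan80} and \citet{BJ85}, and for formal Fourier integrals by \citet{KO24}. On the line, \citet{LMP18} characterize the normal law by the property that the natural parameter is always a median, using a linear convolution equation. Equation \eqref{eq:intro} is nonlinear and nonlocal, has no small parameter, and comes with no bound on the eigenvalues of the Hessian. To our knowledge its solutions have not been classified before.

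The proof has two ingredients. The first is a blow-down argument. As in \citet{Kla06}, the Hessian determinant of a logarithmic Laplace transform is controlled by the height of the tilted density. This makes Caffarelli's theory of sections available \citep[see][]{Gut01}. Rescaled solutions then converge, by the argument of \citet{BS91}, to a solution of the Monge--Amp\`ere equation, and the J\"orgens--Calabi--Pogorelov theorem identifies the limit.

The second ingredient brings this information back from infinity. We draw an action from the policy, move to the tilt whose mode is that action, and repeat. Under \eqref{eq:intro}, both the actions and the tilts are martingales. The inequality of \citet{BL76} makes the policy covariance a submartingale. The covariance at any one tilt is therefore dominated by the covariance seen at infinity, and a comparison of normalizing constants forces equality.

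Our results are as follows.
\begin{enumerate}
\item[(i)] A regular Gibbs family whose means are modes is Gaussian (Theorem~\ref{thm:rigidity}), and this characterization is stable (Theorem~\ref{thm:stability}).
\item[(ii)] In a market with a convex friction, mean-constrained modal deployment is exact, or merely feasible, for all returns and position limits if and only if the friction is quadratic (Theorem~\ref{thm:friction}). Proposition~\ref{prop:noshort} treats the no-shorting constraint alone.
\item[(iii)] At constant temperature, exact modal recovery of consumption in a single market forces logarithmic utility (Theorem~\ref{thm:utility}).
\item[(iv)] For drift-controlled diffusions, the mode or the mean is exact for all payoffs if and only if the action cost is quadratic (Theorem~\ref{thm:diffusion}). For strongly convex costs, the loss of the mode is bounded by the square of the oscillation of \eqref{eq:intro}, up to an explicit factor (Proposition~\ref{prop:loss}).
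\end{enumerate}

Section~\ref{sec:model} describes the market. Section~\ref{sec:gibbs} states the rigidity theorem. Sections~\ref{sec:merton} and~\ref{sec:diffusion} treat the Merton problem and controlled diffusions. An auxiliary lemma on convex functions and all proofs are in the appendices.

\section{Market Model}\label{sec:model}

Let $T>0$ and let $W$ be an $m$-dimensional Brownian motion. The market has interest rate $r>0$, excess returns $e\in\mR^m$, and a nonsingular volatility matrix $\sigma$. Put $\Sigma:=\sigma\sigma^\top$. With risky fractions $u_s$ and relative consumption rate $c_s>0$, wealth follows
\begin{equation}\label{eq:wealth}
 \md X_s=X_s\big[r+e^\top u_s-G(u_s)-c_s\big]\,\md s+X_su_s^\top\sigma\,\md W_s .
\end{equation}
The \emph{friction} $G:\mR^m\to(-\infty,\infty]$ is convex and lower semicontinuous, and the interior $D$ of $\{G<\infty\}$ is nonempty. Examples are a borrowing spread, a fee on short positions, and price impact. Infinite values restrict the support of a policy, as in \citet{CNN26}.

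A \emph{constraint} is a closed convex set $K$ that meets $D$. We call $K=a+\mR_+^m$ with $a\in D$ a \emph{floor}. The classical problem is to maximize
\[
 \mE\Big[U(X_T)+\int_t^TU(c_sX_s)\,\md s\Big]\qquad\text{subject to }u_s\in K .
\]

In the exploratory problem, $u_s$ and $c_s$ are replaced by probability densities $\pi_s$ and $\eta_s$. The drift and the squared volatility in \eqref{eq:wealth} are averaged against these densities. With $\cH(f):=-\int f\log f$ and a temperature $\lambda>0$, the objective is
\begin{equation}\label{eq:objective}
 \mE\Big[U(X_T)+\int_t^T\Big\{\int_0^\infty U(cX_s)\eta_s(c)\,\md c
 +\lambda\cH(\pi_s)+\lambda\cH(\eta_s)\Big\}\,\md s\Big].
\end{equation}
The constraint is imposed on the mean only: $\int u\,\pi_s(u)\,\md u\in K$. The choice $G=0$, $K=\mR_+^m$ gives the market of \citet{LYYZ26}.

\begin{definition}
A control or a policy is \emph{admissible} if it is progressively measurable, satisfies its constraint, and makes $|u|^2$, $|G(u)|$, $c$ and each term of the objective absolutely integrable over actions, time and scenarios.
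\end{definition}

For $U=\log$, set
\begin{equation}\label{eq:L}
 g(t):=1+T-t,\qquad L(u):=G(u)+\tfrac12u^\top\Sigma u .
\end{equation}
By It\^o's formula and Fubini's theorem, \eqref{eq:objective} with $X_t=x$ equals
\begin{equation}\label{eq:log}
\begin{split}
 g(t)\log x+\mE\int_t^T\Big\{&g(s)\Big[r+\int\big(e^\top u-L(u)\big)\pi_s(u)\,\md u\Big]+\lambda\cH(\pi_s)\\
 &+\int\big(\log c-g(s)c\big)\eta_s(c)\,\md c+\lambda\cH(\eta_s)\Big\}\,\md s .
\end{split}
\end{equation}
The classical objective has the same form, with point masses and without entropy. Both problems are thus solved by pointwise maximization. In particular, the classical portfolio is $\argmax_{u\in K}\{e^\top u-L(u)\}$.

\section{Gibbs Policies and Rigidity}\label{sec:gibbs}

In this section $L:\mR^m\to(-\infty,\infty]$ is any lower semicontinuous function that is finite on a set of positive measure, and $\lambda>0$ is fixed. A star denotes the Legendre transform.

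\subsection{Mean-constrained entropy maximization}

The classical and exploratory Hamiltonians are
\[
 \varphi(p):=\sup_{u}\{p^\top u-L(u)\},\qquad
 \psi(p):=\lambda\log\int_{\mR^m}\exp\Big(\frac{p^\top u-L(u)}\lambda\Big)\,\md u .
\]
For $p\in\Theta:=\{\psi<\infty\}$, the Gibbs policy with tilt $p$ is
\[
 \pi_p(u):=\exp\Big(\frac{p^\top u-L(u)-\psi(p)}{\lambda}\Big).
\]
A \emph{mode} of $\pi_p$ is a global maximizer of this function. Note that $\psi(p)-\varphi(p)=-\lambda\log\sup\pi_p$. Let $D$ be the interior of the convex hull of the support of the measure $\exp(-L/\lambda)\,\md u$. For the cost in \eqref{eq:L}, this is the set $D$ of Section~\ref{sec:model}.

\begin{definition}
The Gibbs family is \emph{regular} if $\Theta$ is nonempty and open. We call $L$ a \emph{convex cost} if it is convex, is strictly convex on $\{L<\infty\}$, and satisfies $L(u)/|u|\to\infty$ as $|u|\to\infty$.
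\end{definition}

We use the following standard facts on regular exponential families \citep[Chapters 7--9]{BN78}. The function $\psi$ is convex and lower semicontinuous on $\mR^m$, and smooth on $\Theta$. The density $\pi_p$ has mean $\nabla\psi(p)$ and covariance $\lambda D^2\psi(p)\succ0$. The map $\nabla\psi$ is a diffeomorphism of $\Theta$ onto $D$, with inverse $\nabla\psi^*$.

For a convex cost, such as \eqref{eq:L}, we have $\Theta=\mR^m$ and $\varphi\in C^1(\mR^m)$, and the unique mode of $\pi_p$ is $\nabla\varphi(p)$.

\begin{lemma}\label{lem:gibbs}
\emph{(i)} For a regular family, $\psi^*=\infty$ outside $D$.

\emph{(ii)} Let $L$ be a convex cost, let $K$ be a closed convex set that meets $D$, and let $p\in\mR^m$. Consider the densities $\pi$ with mean in $K$ and $\int(|u|+|L|+|\log\pi|)\pi<\infty$. Over this class,
\[
 \sup_\pi\Big\{\int\big(p^\top u-L(u)\big)\pi(u)\,\md u+\lambda\cH(\pi)\Big\}
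 =\psi_K(p):=\max_{a\in K}\{p^\top a-\psi^*(a)\}.
\]
The maximizer $\bar a$ on the right is unique and lies in $D$. The unique optimal density is $\pi_q$ with $q=\nabla\psi^*(\bar a)$, and its mean is $\bar a$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gibbs}.
\end{proof}

Write $\varphi_K(p):=\max_{u\in K}\{p^\top u-L(u)\}$. If $L$ is a quadratic polynomial with Hessian $A\succ0$, a Gaussian integration shows that $L-\psi^*$ is constant. Lemma~\ref{lem:gibbs} then gives
\begin{equation}\label{eq:quadratic}
 \psi_K=\varphi_K+\frac\lambda2\log\frac{(2\pi\lambda)^m}{\det A},
 \qquad
 \pi_q=\N\Big(\argmax_{u\in K}\{p^\top u-L(u)\},\ \lambda A^{-1}\Big).
\end{equation}
For $K=\mR_+^m$, this is Lemma~A.1(ii) of \citet{LYYZ26}.

\subsection{The rigidity theorem}

We now state the main result.

\begin{theorem}\label{thm:rigidity}
Let $m\ge1$ and $\lambda>0$, and suppose that the Gibbs family is regular. The following are equivalent.
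\begin{enumerate}
\item[(i)] For every $p\in\Theta$, the mean of $\pi_p$ is a mode of $\pi_p$.
\item[(ii)] The difference $\psi-\varphi$ is a finite constant on $\Theta$.
\item[(iii)] $L$ is a quadratic polynomial on $\mR^m$ with positive-definite Hessian.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gibbs}.
\end{proof}

The characterization survives small errors, uniformly over costs, tilts and temperatures.

\begin{theorem}\label{thm:stability}
For every $m\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $L$ is a convex cost, $\lambda>0$, and the oscillation of $\psi-\varphi$ on $\mR^m$ is at most $\delta\lambda$, then every $\pi_p$ is within $L^1$ distance $\varepsilon$ of a Gaussian density.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gibbs}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rigidity} also has a Bayesian reading. Suppose that a vector with a finite, upper semicontinuous prior density is observed in nondegenerate additive Gaussian noise. The posteriors form a Gibbs family with $\Theta=\mR^m$. \citet{Gri11} showed that the posterior mean is always a penalized least-squares estimator for some penalty. By Theorem~\ref{thm:rigidity}, it is a maximum a posteriori estimator under the true prior, for all observations, only if that prior is Gaussian.
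\end{remark}

\section{Exact Recovery of the Classical Merton Controls}\label{sec:merton}

We vary the friction and the utility in turn.

\subsection{Market frictions}

Let $U=\log$ and fix a date $t\in[0,T]$. By \eqref{eq:log}, the optimal portfolio policy at $t$ is given by Lemma~\ref{lem:gibbs}(ii) with $p=e$, the cost \eqref{eq:L}, and temperature $\lambda/g(t)$. Denote it by $\pi^{e,K}$.

\begin{theorem}\label{thm:friction}
Fix $\Sigma$, $\lambda$, $t$ and the friction $G$. The following are equivalent.
\begin{enumerate}
\item[(i)] \emph{Modal recovery.} For every $e$ and every floor $K$, the mode of $\pi^{e,K}$ is the classical optimal portfolio.
\item[(ii)] \emph{Modal feasibility.} For every $e$ and every compact box $K\subset D$ with nonempty interior, the mode of $\pi^{e,K}$ lies in $K$.
\item[(iii)] \emph{Mean recovery.} For every $e$ and for $K=\mR^m$, the mean of $\pi^{e,K}$ is the classical optimal portfolio.
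\item[(iv)] $G$ is a polynomial of degree at most two on $\mR^m$.
\end{enumerate}
Under \emph{(iv)}, the mean and the mode equal the classical portfolio for every $e$ and every constraint $K$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:merton}.
\end{proof}

Theorem~\ref{thm:friction} fixes the covariance and varies the constraint. One may instead keep the no-shorting constraint and require exactness for every covariance. For differentiable frictions, this version has an elementary proof.

\begin{proposition}\label{prop:noshort}
Let $m\ge2$, $G\in C^1(\mR^m)$ and $K=\mR_+^m$. The mode of $\pi^{e,K}$ is the classical optimal portfolio for every $e$ and every $\Sigma\succ0$ if and only if $G$ is a polynomial of degree at most two.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:merton}.
\end{proof}

\begin{remark}
A fee on short positions can make the deployed portfolio short. Take $m=1$, $K=\mR_+$ and $G(u)=k\min\{u,0\}^2$ with $k>0$. The density $\pi_0$ has a positive mean, so the tilt $q_0$ with mean zero is negative. For every $e<0$, Lemma~\ref{lem:gibbs} gives $\pi^{e,K}=\pi_q$ with $q=\max\{e,q_0\}<0$. Its mode $q/(\Sigma+2k)$ violates the constraint at every temperature, while the classical portfolio is zero.
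\end{remark}

\begin{remark}
For CRRA utility, \citet{LYYZ26} use the entropy weight $\lambda(t)x^{1-\gamma}$ and a value function $h(t)x^{1-\gamma}/(1-\gamma)$. With a friction, the portfolio part of the HJB equation is then the problem of Lemma~\ref{lem:gibbs}(ii), with cost $G+\frac\gamma2u^\top\Sigma u$ and temperature $\lambda(t)/h(t)$. Since $h(T)=1$ for all $(e,K)$, Theorem~\ref{thm:friction} applies to the maximizing policy at $t=T$. Its last assertion holds at every date with $h(t)>0$.
\end{remark}

\subsection{General utility}

Now let $G=0$ and $K=\mR_+^m$, and put $\kappa:=\max_{u\in K}\{2e^\top u-u^\top\Sigma u\}\ge0$. Let $U\in C^2((0,\infty))$ satisfy $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. Write $I:=(U')^{-1}$ and
\[
 \widetilde U(y):=U(I(y))-yI(y),\qquad
 Z(y):=\int_0^\infty\exp\Big(\frac{U(z)-yz-\widetilde U(y)}{\lambda}\Big)\,\md z<\infty .
\]
For functions with $V_x>0>V_{xx}$, the classical HJB equation is
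\begin{equation}\label{eq:hjb0}
 \mathcal M[V]:=V_t+rxV_x-\frac{\kappa V_x^2}{2V_{xx}}+\widetilde U(V_x)=0 .
\end{equation}
By \eqref{eq:quadratic} and the Gibbs variational formula, the exploratory HJB equation is
\begin{equation}\label{eq:hjb1}
 \mathcal M[V]+\lambda\log\frac{(2\pi\lambda)^{m/2}\,Z(V_x)}{x\,(-x^2V_{xx})^{m/2}(\det\Sigma)^{1/2}}=0 .
\end{equation}
We call a solution on $[t_0,T]$ \emph{regular} if $V\in C^{1,2}([t_0,T]\times(0,\infty))$, $V(T,\cdot)=U$, $V_{xx}<0$, and each $V_x(t,\cdot)$ maps $(0,\infty)$ onto itself. Given regular solutions $V^0$ of \eqref{eq:hjb0} and $V^\lambda$ of \eqref{eq:hjb1}, the classical consumption rate is $I(V_x^0)/x$. The mode of the consumption policy is $I(V_x^\lambda)/x$.

\begin{theorem}\label{thm:utility}
Fix the market and $\lambda>0$. Regular solutions for which these two rates coincide exist on some interval $[t_0,T]$ with $t_0<T$ if and only if $U(x)=A\log x+B$ for constants $A>0$ and $B$.
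\end{theorem}

\begin{proof}
See Appendix~\ref{app:merton}.
\end{proof}

\section{Modal Deployment for Controlled Diffusions}\label{sec:diffusion}

In \eqref{eq:log} the tilt does not depend on the state, so for $K=\mR^m$ the mode is exact under any friction. We now show that a state-dependent tilt produces rigidity even without a mean constraint.

Let $L$ be a convex cost. Consider the problem of maximizing
\[
 J(t,x;u):=\mE\Big[F(X_T)+\int_t^T\big(f(X_s)-L(u_s)\big)\,\md s\Big],
 \qquad \md X_s=\big(b(X_s)+u_s\big)\,\md s+\md W_s,
\]
subject to $X_t=x\in\mR^m$ and $u_s\in K$. The data $b,f,F$ belong to $C_b^\infty$, that is, they are bounded together with all their derivatives. The exploratory problem randomizes $u_s$, adds $\lambda\cH(\pi_s)$ to the running reward, and constrains the mean. By Lemma~\ref{lem:gibbs}, the two HJB equations are
\begin{equation}\label{eq:semilinear}
 V_t+\tfrac12\Delta V+b^\top\nabla V+f+H(\nabla V)=0,\qquad V(T,\cdot)=F,
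\end{equation}
with $H=\varphi_K$ and $H=\psi_K$, respectively.

Both Hamiltonians are $C^1$, as conjugates of strictly convex superlinear functions. The maximum principle bounds $\nabla V$ independently of $H$, so $H$ may be truncated. Standard parabolic theory \citep[Chapter V]{LSU68} then gives unique solutions $V^0$ and $V^\lambda$ for which $V$, $V_t$, $\nabla V$ and $D^2V$ are bounded and continuous on $[0,T]\times\mR^m$. By the usual verification argument, they are the value functions. The classical feedback is $\nabla\varphi_K(\nabla V^0)$, and the optimal policy is that of Lemma~\ref{lem:gibbs}(ii) with $p=\nabla V^\lambda$.

\begin{theorem}\label{thm:diffusion}
Fix $\lambda>0$, $T>0$ and a convex cost $L$. The following are equivalent.
\begin{enumerate}
\item[(i)] For $K=\mR^m$, $b=0$, $f=0$ and every $F\in C_b^\infty$, the mode of the optimal policy equals the classical feedback on $[0,T)\times\mR^m$.
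\item[(ii)] The same holds for the mean of the optimal policy.
\item[(iii)] $L$ is a quadratic polynomial on $\mR^m$.
\end{enumerate}
Under \emph{(iii)}, the mean and the mode equal the classical feedback for all data $b,f,F$ and every constraint $K$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:diffusion}.
\end{proof}

The sufficiency of (iii) is elementary; see \citet{KY23} for Gaussian policies in unconstrained control-affine systems. The content of the theorem is necessity. Since $L$ may take the value $\infty$, it separates the two ways of enforcing a convex constraint $K\ne\mR^m$ with nonempty interior under a quadratic cost. Constraining the mean gives an exact mode for every payoff. Constraining the support fails to do so for some payoff, at every temperature.

The quantity that characterizes exactness also controls the loss when exactness fails.

\begin{proposition}\label{prop:loss}
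Let $K=\mR^m$ and let $L-\frac\alpha2|\cdot|^2$ be convex for some $\alpha>0$. Suppose that $|\psi-\varphi-c|\le\delta$ on the range of $\nabla V^\lambda$, for constants $c$ and $\delta$. Then the modal feedback $\widehat u:=\nabla\varphi(\nabla V^\lambda)$ satisfies
\[
 0\le V^0(t,x)-J(t,x;\widehat u)\le\frac{3\delta^2T^2}{\alpha}.
\]
If $L\in C^2(\mR^m)$ and the eigenvalues of $D^2L$ lie in $[\alpha,\beta]$, one may take $\delta=\frac{m\lambda}{4}\log(\beta/\alpha)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:diffusion}.
\end{proof}

\begin{remark}
In the last case the loss is $O(\lambda^2)$, uniformly in $b$, $f$ and $F$. Under different assumptions, \citet{TZZ22} and \citet{PZZ26} obtain errors of order $\lambda|\log\lambda|$ for the exploratory value and for the randomized policy. Our results concern Shannon entropy relative to Lebesgue measure and exact optimizers. They do not address other regularizers or estimation error.
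\end{remark}

\appendix

\section{Convex functions with bounded Hessian determinant}\label{app:sections}

Let $\mB_\rho$ be the open ball of radius $\rho$ about the origin. For a differentiable convex function $w$, write
\begin{align*}
 B_w(y,x)&:=w(y)-w(x)-\nabla w(x)^\top(y-x),\\
 d_w(y,x)&:=B_w(y,x)+B_w(x,y)=(\nabla w(y)-\nabla w(x))^\top(y-x).
\end{align*}
The next lemma collects known properties of Monge--Amp\`ere sections; see \citet[Chapter 3]{Gut01} and \citet{AFT98}. We prove it in the form that we need.

\begin{lemma}\label{lem:sections}
Let $O\subset\mR^m$ be nonempty, open and convex. Let $w\in C^2(O)$ be convex with $\theta^{-1}\le\det D^2w\le\theta$, and suppose that $w$ tends to $\infty$ at every point of $\partial O$. Then $O=\mR^m$. Moreover, there are $C,N\ge1$, depending only on $(m,\theta)$, with the following properties.

\emph{(i)} For all $x\in\mR^m$ and $h>0$, there is a matrix $\Gamma$ with $\det\Gamma=1$ such that the function $w_{x,h}(z):=h^{-1}B_w(x+\sqrt h\,\Gamma z,x)$ satisfies
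\begin{equation}\label{eq:growth}
 w_{x,h}(z)\ge\frac{|z|}{C}-1,\qquad
 w_{x,h}(z)+|\nabla w_{x,h}(z)|\le C(1+|z|)^N,\qquad z\in\mR^m .
\end{equation}

\emph{(ii)} For all $x,y,y'\in\mR^m$,
\begin{equation}\label{eq:triangle}
 d_w(y,y')\le C\max\{d_w(y,x),d_w(y',x)\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\in O$. We may assume that $x=0$ and $w=B_w(\cdot,0)$. By strict convexity and the boundary condition, $S_h:=\{w<h\}$ is a bounded open convex set with closure in $O$, and $w=h$ on $\partial S_h$. By John's lemma,
\[
 S_h=y_0+\rho\Gamma S,\qquad \det\Gamma=1,\qquad \mB_1\subset S\subset\mB_m ,
\]
for some $y_0$ and $\rho>0$. The function $v(z):=\rho^{-2}(w(y_0+\rho\Gamma z)-h)$ obeys the same determinant bounds as $w$. It vanishes on $\partial S$ and has minimum $-h/\rho^2$. The comparison principle gives
\[
 v\le\tfrac12\theta^{-1/m}(|z|^2-1)\ \text{ on }\mB_1,\qquad
 v\ge\tfrac12\theta^{1/m}(|z|^2-m^2)\ \text{ on }S .
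\]
Hence $\frac12\theta^{-1/m}\le h/\rho^2\le\frac12m^2\theta^{1/m}$.

Aleksandrov's maximum principle \citep[Theorem 1.4.2]{Gut01} states that
\[
 |v(z)|^m\le C_m(\operatorname{diam}S)^{m-1}\operatorname{dist}(z,\partial S)\int_S\det D^2v .
\]
Thus the set $\{v\le\frac12\min v\}$, which contains the minimizer, has distance at least $c=c(m,\theta)>0$ from $\partial S$. As $\operatorname{diam}S\le2m$, it follows that
\[
 \mB_{1/C}\subset(\sqrt h\,\Gamma)^{-1}S_h\subset\mB_C,
 \qquad \Big(1+\frac{c}{2m}\Big)S_{h/2}\subset S_h .
\]
The last inclusion holds for every $h$, so $(1+c/(2m))^kS_h\subset S_{2^kh}$ for all $k\ge0$. This proves $O=\mR^m$ and the polynomial upper bound on $w_{x,h}$. Convexity gives $w_{x,h}(z)\ge|z|/C$ for $|z|\ge C$. Convexity and nonnegativity give $|\nabla w_{x,h}(z)|\le\sup_{z+\mB_1}w_{x,h}$. This proves (i).

For (ii), let $h$ be the maximum in \eqref{eq:triangle}, which we may assume to be positive. Write $y=x+\sqrt h\,\Gamma z$ and $y'=x+\sqrt h\,\Gamma z'$. Then $w_{x,h}\le1$ at $z$ and $z'$, so $|z|,|z'|\le2C$. Since
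\[
 d_w(y,y')=h\,(\nabla w_{x,h}(z)-\nabla w_{x,h}(z'))^\top(z-z'),
\]
the claim follows from \eqref{eq:growth} after enlarging $C$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:gibbs}}\label{app:gibbs}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
(i) Let $u\notin D$, and choose $\nu$ with $\nu^\top(v-u)<0$ for all $v\in D$. Fix $p\in\Theta$. The density $\pi_p$ gives full mass to $D$, because the boundary of a convex set is Lebesgue null. As $s\to\infty$, dominated convergence yields
\[
 \psi^*(u)\ge(p+s\nu)^\top u-\psi(p+s\nu)
 =p^\top u-\psi(p)-\lambda\log\int_D\exp\Big(\frac{s\nu^\top(v-u)}\lambda\Big)\pi_p(v)\,\md v
 \longrightarrow\infty .
\]

(ii) A density $\pi$ in the stated class is carried by $D$, so its mean $a$ lies in $D$. Put $q=\nabla\psi^*(a)$, so that $\psi^*(a)=q^\top a-\psi(q)$. The formula for $\log\pi_q$ gives
\[
 \int\big(p^\top u-L(u)\big)\pi(u)\,\md u+\lambda\cH(\pi)
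 =p^\top a-\psi^*(a)-\lambda\int\pi\log\frac{\pi}{\pi_q}.
\]
The last integral is nonnegative and vanishes only for $\pi=\pi_q$, which also has mean $a$. Finally, $\psi^*$ is lower semicontinuous, superlinear, strictly convex on $D$ and infinite elsewhere. Hence $\bar a$ exists, is unique and lies in $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
By \eqref{eq:quadratic}, (iii) implies (ii). Assume (ii) and let $p\in\Theta$. Since $\varphi$ is finite near $p$, the upper semicontinuous function $p^\top u-L(u)$ tends to $-\infty$ at infinity and attains its maximum. Every maximizer lies in $\partial\varphi(p)=\{\nabla\psi(p)\}$, which proves (i).

It remains to show that (i) implies (iii). Replacing $(L,p)$ by $(L/\lambda,p/\lambda)$, we take $\lambda=1$.

\smallskip
\noindent\emph{Step 1: Reduction to an equation for $\psi$.}
By (i), each $u\in D$ is a mode for the tilt $\nabla\psi^*(u)$. Hence $L$ is finite on $D$, and
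\[
 \nabla\psi^*(u)^\top(u'-u)\le L(u')-L(u)\le\nabla\psi^*(u')^\top(u'-u),\qquad u,u'\in D .
\]
Since $\nabla\psi^*$ is continuous, $L$ is differentiable on $D$ with $\nabla L=\nabla\psi^*$. Thus $L=\psi^*+c$ on $D$ for a constant $c$, and every $\pi_p$ has maximum $\exp(-c)$.

Statements (i) and (iii) are invariant under invertible affine changes of $u$ and under adding affine functions to $L$. We may therefore assume that $c=\frac m2\log(2\pi)$, $0\in\Theta$, $\psi(0)=0$ and $\nabla\psi(0)=0$. By Lemma~\ref{lem:gibbs}(i), for almost every $u$,
\begin{equation}\label{eq:density}
 \pi_p(u)=(2\pi)^{-m/2}\exp\big(p^\top u-\psi(p)-\psi^*(u)\big).
\end{equation}
In particular,
\begin{equation}\label{eq:main}
 \int_{\mR^m}\exp\big(p^\top u-\psi(p)-\psi^*(u)\big)\,\md u=(2\pi)^{m/2},\qquad p\in\Theta .
\end{equation}

The maximum of a log-concave density with identity covariance lies between two positive constants that depend only on $m$ \citep[Theorem 5.14]{LV07}. The density \eqref{eq:density} is log-concave, with maximum $(2\pi)^{-m/2}$ and covariance $D^2\psi(p)$. A linear change of variables gives
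\begin{equation}\label{eq:pinch}
 \theta^{-1}\le\det D^2\psi\le\theta\quad\text{on }\Theta,\qquad\theta=\theta(m).
\end{equation}
The same bounds hold for $\psi^*$ on $D$, since $D^2\psi^*(\nabla\psi(p))=D^2\psi(p)^{-1}$. The functions $\psi$ and $\psi^*$ are lower semicontinuous and infinite outside the open sets $\Theta$ and $D$, so they tend to $\infty$ at the respective boundaries. Lemma~\ref{lem:sections} therefore applies to both, and $\Theta=D=\mR^m$.

\smallskip
\noindent\emph{Step 2: The limit at infinity.}
For each integer $n\ge1$, apply Lemma~\ref{lem:sections}(i) to $\psi$ with $x=0$ and $h=n$. This gives matrices $\Gamma_n$ of determinant one such that
\[
 \psi_n(z):=n^{-1}\psi(\sqrt n\,\Gamma_nz)
\]
satisfies \eqref{eq:growth}. Along a subsequence, which we fix from now on, $\psi_n$ converges locally uniformly to a convex function $\Psi\ge0$ on $\mR^m$ with $\Psi(0)=0$. Substituting $p=\sqrt n\,\Gamma_nz$ and $u=\sqrt n\,\Gamma_n^{-\top}v$ in \eqref{eq:main} gives
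\begin{equation}\label{eq:scaled}
 \int_{\mR^m}\exp\big(n[z^\top v-\psi_n(z)-\psi_n^*(v)]\big)\,\md v=(2\pi/n)^{m/2},\qquad z\in\mR^m .
\end{equation}

We claim that $\det D^2\Psi=1$ in the viscosity sense. Let $Q$ be a quadratic polynomial with Hessian $A\succ0$ such that $\Psi-Q$ has a strict local extremum at $z_0$. There are $\rho>0$ and points $z_n\to z_0$ such that, for large $n$, the function $\psi_n-Q$ has an extremum of the same type at $z_n$ over $z_n+\overline\mB_\rho$. Put $w_n(\xi):=B_{\psi_n}(z_n+\xi,z_n)$. After a translation of $v$, equation \eqref{eq:scaled} at $z_n$ reads
\begin{equation}\label{eq:local}
 \int_{\mR^m}\exp(-nw_n^*(v))\,\md v=(2\pi/n)^{m/2}.
\end{equation}

In the case of a maximum, $w_n(\xi)\le\frac12\xi^\top A\xi$ for $|\xi|\le\rho$. Hence
\[
 w_n^*(v)\ge k(v):=\max_{|\xi|\le\rho}\big\{v^\top\xi-\tfrac12\xi^\top A\xi\big\}.
\]
The function $k$ is convex and equals $\frac12v^\top A^{-1}v$ near zero. By Laplace's method,
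\[
 \int\exp(-nk(v))\,\md v=(2\pi/n)^{m/2}(\det A)^{1/2}(1+o(1)),
\]
and \eqref{eq:local} gives $\det A\ge1$.

In the case of a minimum, $w_n(\xi)\ge\frac12\xi^\top A\xi$ for $|\xi|\le\rho$. By convexity, $w_n(\xi)\ge\rho'|\xi|$ for $|\xi|\ge\rho$, where $\rho'>0$ depends only on $\rho$ and $A$. Hence $w_n^*(v)\le\frac12v^\top A^{-1}v$ for $|v|\le\rho'$. Restricting the integral in \eqref{eq:local} to this ball gives $\det A\le1$.

General convex $C^2$ test functions reduce to these two cases by perturbing their Hessians by small multiples of the identity. (A test function from below with singular Hessian requires nothing.) This proves the claim.

The J\"orgens--Calabi--Pogorelov theorem, in the form of \citet[Theorem 1.1]{CL03}, states that every convex viscosity solution of $\det D^2\Psi=1$ on $\mR^m$ is a quadratic polynomial. For $m=1$ this is elementary. Since $\Psi\ge0=\Psi(0)$, we obtain $\Psi(z)=\frac12z^\top Mz$ with $M\succ0$ and $\det M=1$. Convergence of differentiable convex functions to a differentiable limit implies convergence of their gradients, so
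\begin{equation}\label{eq:gradient}
 \nabla\psi_n(z)\longrightarrow Mz\qquad\text{locally uniformly.}
\end{equation}

\smallskip
\noindent\emph{Step 3: Two martingales.}
Write $d:=d_\psi$. For $q\in\mR^m$, define a Markov chain with law $\mP_q$ as follows. Set $P_0=q$ and $Y_0=\nabla\psi(q)$. Given the past, draw
\[
 Y_{k+1}\sim\pi_{P_k},\qquad\text{and set}\qquad P_{k+1}:=\nabla\psi^*(Y_{k+1}).
\]
Thus $Y_k=\nabla\psi(P_k)$ for every $k$.

Apply Lemma~\ref{lem:sections}(i) to $w=\psi^*$ with $x=Y_0$ and $h=1$. By \eqref{eq:density}, $Y_1=Y_0+\Gamma\xi$, where $\xi$ has density $(2\pi)^{-m/2}\exp(-w_{x,1})$. Moreover, $d(P_1,q)=\xi^\top\nabla w_{x,1}(\xi)$. Hence \eqref{eq:growth} gives
\begin{equation}\label{eq:onestep}
 C_j:=\sup_q\mE_q\big[d(P_1,q)^j\big]<\infty,\qquad j\ge1 .
\end{equation}
Together with \eqref{eq:triangle} and \eqref{eq:growth}, this shows that each $P_k$ and $Y_k$ has moments of all orders.

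Let $\mE^k$ denote conditional expectation given the first $k$ steps. Write $\Delta Y_k:=Y_{k+1}-Y_k$ and $\Delta P_k:=P_{k+1}-P_k$. The formulas for the mean and covariance of $\pi_p$ give
\[
 \mE^k[\Delta Y_k]=0,\qquad \mE^k[\Delta Y_k\Delta Y_k^\top]=D^2\psi(P_k).
\]
By \eqref{eq:density}, $\nabla\pi_p=-(\nabla\psi^*-p)\pi_p$. Since $\pi_p$ decays exponentially and $\nabla\psi^*$ grows polynomially, integration by parts gives
\begin{equation}\label{eq:cross}
 \mE^k[\Delta P_k]=0,\qquad \mE^k[\Delta Y_k\Delta P_k^\top]=I_m .
\end{equation}

The Brascamp--Lieb inequality \citep[Theorem 4.1]{BL76} concerns a probability density $\exp(-\Phi)$ with $\Phi\in C^2(\mR^m)$ and $D^2\Phi\succ0$. It states that every $C^1$ function $f$ of finite variance satisfies $\operatorname{Var}(f)\le\mE[\nabla f^\top(D^2\Phi)^{-1}\nabla f]$. We apply it to $\pi_{P_k}$ and linear functions $f$. This yields
\[
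 D^2\psi(P_k)\preceq\mE^k\big[D^2\psi^*(Y_{k+1})^{-1}\big]=\mE^k\big[D^2\psi(P_{k+1})\big].
\]
Hence $\mE_q[D^2\psi(P_k)]\succeq D^2\psi(q)$ for all $k$. By orthogonality of martingale increments,
\begin{equation}\label{eq:two}
 \mE_q\big[(Y_n-Y_0)(Y_n-Y_0)^\top\big]\succeq nD^2\psi(q),\qquad
 \mE_q\big[(Y_n-Y_0)(P_n-P_0)^\top\big]=nI_m .
\end{equation}

\smallskip
\noindent\emph{Step 4: Moment bounds.}
We show that
\begin{equation}\label{eq:moments}
 \sup_{q\in\mR^m,\,n\ge1}\mE_q\big[(d(P_n,q)/n)^j\big]<\infty,\qquad j\ge1,
\end{equation}
by adapting the stopping argument of \citet{HJ74}. For $s>0$, put
\[
 R(s):=\sup_{q,\,n}\ \mP_q\Big(\max_{k\le n}d(P_k,q)>sn\Big).
\]
We have $d(P_k,q)=(Y_k-Y_0)^\top(P_k-P_0)\ge0$, and $d(P_k,q)-mk$ is a martingale by \eqref{eq:cross}. Doob's inequality gives $R(s)\le m/s$.

Let $C$ be the constant in \eqref{eq:triangle}, and let $\tau$ be the first $k$ with $d(P_k,q)>sn$. By \eqref{eq:onestep}, outside an event of probability at most $nC_j(sn)^{-j}\le C_js^{-j}$, we have $d(P_k,P_{k-1})\le sn$ for all $1\le k\le n$. Suppose that this holds and that $d(P_k,q)>C^2sn$ for some $k\le n$. Then $\tau\le k$, and \eqref{eq:triangle} with $x=P_{\tau-1}$ gives $d(P_\tau,q)\le Csn$. A second use of \eqref{eq:triangle}, with $x=P_\tau$, gives $d(P_k,P_\tau)>Csn\ge sn$. By the strong Markov property,
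\[
 R(C^2s)\le R(s)^2+C_js^{-j},\qquad j\ge1 .
\]
Thus $R(s)=O(s^{-i})$ implies $R(s)=O(s^{-2i})$ as $s\to\infty$. Starting from $i=1$, we find that $R$ decays faster than every power, which proves \eqref{eq:moments}.

\smallskip
\noindent\emph{Step 5: A sharp Hessian bound.}
Fix $q$, and set $Z_{n,k}:=n^{-1/2}\Gamma_n^{-1}P_k$ for $k\in\{0,n\}$. Then $\nabla\psi_n(Z_{n,k})=n^{-1/2}\Gamma_n^\top Y_k$, and
\[
 \psi_n(Z_{n,k})=\frac{\psi(P_k)}n\le\frac{d(P_k,0)}n\le\frac Cn\max\{d(P_k,q),d(0,q)\}.
\]
By \eqref{eq:moments} and \eqref{eq:growth}, both $Z_{n,k}$ and $\nabla\psi_n(Z_{n,k})$ are bounded in every $L^j(\mP_q)$, uniformly in $n$. By \eqref{eq:gradient}, $\nabla\psi_n(Z_{n,k})-MZ_{n,k}$ tends to zero in probability, and hence in $L^2$. Therefore the vectors
\[
 \widetilde Y_n:=n^{-1/2}\Gamma_n^\top(Y_n-Y_0),\qquad
 \widetilde P_n:=n^{-1/2}\Gamma_n^{-1}(P_n-P_0)
\]
are bounded in $L^2$ and satisfy $\widetilde Y_n-M\widetilde P_n\to0$ in $L^2$. The two relations in \eqref{eq:two} now give
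\[
 \Gamma_n^\top D^2\psi(q)\Gamma_n\preceq\mE_q\big[\widetilde Y_n\widetilde Y_n^\top\big]
 =\mE_q\big[\widetilde Y_n\widetilde P_n^\top\big]M+o(1)=M+o(1).
\]
Put $A_n:=\Gamma_n^{-\top}M\Gamma_n^{-1}$. These matrices have determinant one and do not depend on $q$. For each fixed $q$, we have shown that $D^2\psi(q)\preceq(1+o(1))A_n$.

The choice $q=0$ bounds the eigenvalues of $A_n$ from below. Since $\det A_n=1$, they are also bounded from above. Let $A$ be a limit point of $(A_n)$. Then
\[
 \det A=1,\qquad D^2\psi(q)\preceq A\quad\text{for every }q\in\mR^m .
\]

\smallskip
\noindent\emph{Step 6: Conclusion.}
Since $\psi(0)=0$ and $\nabla\psi(0)=0$, Step 5 gives $\psi(p)\le\frac12p^\top Ap$. Hence $\psi^*(u)\ge\frac12u^\top A^{-1}u$. On the other hand, \eqref{eq:main} at $p=0$ and $\det A=1$ give
\[
 \int\exp(-\psi^*(u))\,\md u=(2\pi)^{m/2}=\int\exp\big(-\tfrac12u^\top A^{-1}u\big)\,\md u .
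\]
The integrands are continuous and ordered, so they coincide. Thus $L=\psi^*+c$ is quadratic on $D=\mR^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
We may take $\lambda=1$. If the claim fails, there are convex costs $L_j$ for which the oscillation $\delta_j\le1$ of $\psi_j-\varphi_j$ tends to zero, while some member of each family has distance more than $\varepsilon$ from every Gaussian density. These properties are invariant under invertible affine changes of $u$ and under adding affine functions to $L_j$. We may thus assume that this member is $\exp(-L_j)$, that its mean is zero, and that
\[
 |\psi_j-\varphi_j-c|\le\delta_j,\qquad c:=\tfrac m2\log(2\pi).
\]
All members of these families are log-concave, with maxima $\exp(\varphi_j(p)-\psi_j(p))$. As in Step 1, \eqref{eq:pinch} holds for $\psi_j$ with a constant depending only on $m$. After a further linear change of determinant one, Lemma~\ref{lem:sections}(i) shows that $\psi_j$ itself satisfies \eqref{eq:growth}.

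Along a subsequence, $\psi_j$ converges locally uniformly to a finite convex function $\Psi$. By \eqref{eq:growth}, $\Psi^*$ is finite near zero. Hence $\psi_j^*\to\Psi^*$ pointwise off the boundary of $\{\Psi^*<\infty\}$ \citep[Theorems 7.17 and 11.34]{RW98}. Since $L_j=\varphi_j^*$, we have $|L_j-\psi_j^*-c|\le\delta_j$. Therefore $L_j\to L_\infty:=\Psi^*+c$ almost everywhere.

By \eqref{eq:growth}, $\psi_j^*(u)\ge\rho|u|-C(1+\rho)^N$ for every $\rho>0$. Dominated convergence shows that $\exp(-L_j)\to\exp(-L_\infty)$ in $L^1$ and that the exploratory Hamiltonian of $L_\infty$ is $\Psi$. Its classical Hamiltonian is $\Psi-c$. By Theorem~\ref{thm:rigidity}, $\exp(-L_\infty)$ is a Gaussian density, which is a contradiction.
\end{proof}

\section{Proofs of results in Section~\ref{sec:merton}}\label{app:merton}

In the first two proofs, $\psi$ and $\pi_p$ refer to the cost \eqref{eq:L} and the temperature $\lambda':=\lambda/g(t)$.

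\begin{proof}[Proof of Theorem~\ref{thm:friction}]
Under (iv), formula \eqref{eq:quadratic} gives the last assertion, and hence (i)--(iii). For the converses, fix $p\in\mR^m$ and let $a:=\nabla\psi(p)\in D$. By Theorem~\ref{thm:rigidity}, it suffices to show that each of (i)--(iii) makes $a$ the mode of $\pi_p$.

Assume (i), and take $K=a+\mR_+^m$. Choose $p'\in\partial L(a)$, and then choose $e$ with $e\le p$ and $e\le p'$ componentwise. Since $p=\nabla\psi^*(a)$, the point $a$ maximizes both $e^\top u-\psi^*(u)$ and $e^\top u-L(u)$ over $K$. Thus $\pi^{e,K}=\pi_p$ and the classical portfolio is $a$, so (i) gives the claim.

Assume (ii). Take $e=p$ and let $K\subset D$ be a cube centered at $a$. Then $\pi^{e,K}=\pi_p$. The mode of $\pi_p$ therefore lies in every small cube about $a$, and so equals $a$.

Assume (iii), and take $e=p$. Then $\pi^{e,K}=\pi_p$ has mean $a$, and the classical portfolio is the mode of $\pi_p$.
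\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noshort}]
Sufficiency follows from Theorem~\ref{thm:friction}. For necessity, fix $a\in\partial K$ and an index $i$ with $a_i=0$. Let $\nu_i$ be the $i$th coordinate vector. Given $\Sigma$, put $e:=\nabla L(a)-\nu_i$, so that the classical portfolio is $a$.

Write $\pi^{e,K}=\pi_q$, with mean $\bar a$. Its mode is $a$ by assumption, so $q=\nabla L(a)$. Complementary slackness in Lemma~\ref{lem:gibbs}(ii) gives $(q-e)^\top\bar a=0$, that is, $\bar a_i=0$. With $k(v):=v_i\exp(-B_G(a+v,a)/\lambda')$, this says that
\[
 \int_{\mR^m}k(v)\exp\Big(-\frac{v^\top\Sigma v}{2\lambda'}\Big)\,\md v=0\qquad\text{for all }\Sigma\succ0 .
\]
Repeated differentiation in $\Sigma$ shows that all moments of even order of $k(v)\exp(-|v|^2)$ vanish. The even part of this function thus has zero moments of all orders and Gaussian decay, so it is zero. It follows that $B_G(a+v,a)=B_G(a-v,a)$. Differentiating in $v$ gives
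\[
 \nabla G(a+v)+\nabla G(a-v)=2\nabla G(a),\qquad a\in\partial K,\ v\in\mR^m .
\]
Apply this identity at $(a,a+y)$ and at $(0,y)$, and subtract. We find that $\nabla G(y+2a)-\nabla G(y)$ does not depend on $y$. For $m\ge2$, the set $\partial K$ contains all coordinate half-axes and so generates $\mR^m$ as a group. Thus the continuous map $\nabla G-\nabla G(0)$ is additive, and hence linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
If $U=A\log x+B$, both equations have regular solutions of the form $Ag(t)\log x+k(t)$, and both rates equal $1/g(t)$, as in \citet{LYYZ26}.

Conversely, suppose that the rates coincide. Then $V_x^\lambda=V_x^0$, so $V^\lambda-V^0$ depends only on $t$. Subtracting \eqref{eq:hjb0} from \eqref{eq:hjb1} shows that the logarithmic term does not depend on $x$. Let $\mathcal X(t,\cdot)$ be the inverse of $V_x^0(t,\cdot)$, so that $\mathcal X(T,\cdot)=I$. For some positive function $\rho$,
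\begin{equation}\label{eq:separation}
 (-\mathcal X_y)^{m/2}\,\mathcal X^{-m-1}Z(y)=\rho(t).
\end{equation}
Equivalently,
\[
 \partial_y\big(\mathcal X^{-1-2/m}\big)=(1+2/m)\,\rho(t)^{2/m}Z(y)^{-2/m}.
\]
Since $\mathcal X(t,0+)=\infty$, integration from zero gives $\mathcal X(t,y)=a(t)I(y)$ with $a>0$ and $a(T)=1$. Therefore
\[
 V^0(t,x)=a(t)U(x/a(t))+k(t).
\]
The map $a\mapsto\int_1^2U'(x/a)\,\md x$ is $C^1$ with positive derivative, and its value at $a(t)$ is $V^0(t,2)-V^0(t,1)$. Hence $a$ and $k$ are $C^1$.

At $t=T$ and $y=U'(x)$, equation \eqref{eq:hjb0} becomes
\[
 \tfrac\kappa2y^2\widetilde U''-ry\widetilde U'+(1+a'(T))\widetilde U+k'(T)=0 .
\]
Since $r>0$, this equation has order one or two, and $\widetilde U$ is smooth. Differentiating it and using $I=-\widetilde U'$, we obtain the Euler equation
\[
 \tfrac\kappa2y^2I''+(\kappa-r)yI'+(1+a'(T)-r)I=0 .
\]
A solution that is positive on all of $(0,\infty)$ is a sum of at most two terms $A_iy^{-\beta_i}$ with $A_i>0$. Put $\beta:=\max_i\beta_i$. Then $0<-yI'/I\le\beta$, or equivalently $-xU''/U'\ge1/\beta>0$.

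Set $\omega(y):=yI(y)$. Equation \eqref{eq:separation} at $t=T$ gives
\begin{equation}\label{eq:Zlower}
 \frac{Z(y)}{I(y)}=\rho(T)\Big(\frac{I(y)^2}{-I'(y)}\Big)^{m/2}\ge\rho(T)\Big(\frac{\omega(y)}\beta\Big)^{m/2}.
\end{equation}
On the other hand, rescaling the variable in the definition of $Z$ gives
\[
 \frac{Z(y)}{I(y)}=\int_0^\infty\exp\Big(-\frac{\omega(y)\chi_y(z)}\lambda\Big)\,\md z,
 \qquad \chi_y(z):=\int_1^z\Big(1-\frac{U'(sI(y))}{U'(I(y))}\Big)\,\md s .
\]
The lower bound on relative risk aversion yields $\chi_y(z)\ge\chi(z):=\int_1^z(1-s^{-1/\beta})\,\md s\ge0$ for all $z>0$. Whenever $\omega(y)\ge1$, we thus have
\[
 \frac{Z(y)}{I(y)}\le\int_0^\infty\exp(-\chi(z)/\lambda)\,\md z<\infty .
\]
By \eqref{eq:Zlower}, the function $\omega(y)=\sum_iA_iy^{1-\beta_i}$ is bounded on $(0,\infty)$. Hence every $\beta_i$ equals one. Thus $I(y)=A/y$ and $U(x)=A\log x+B$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:diffusion}}\label{app:diffusion}

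\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
Under (iii), $\psi_K-\varphi_K$ is a constant $c$ by \eqref{eq:quadratic}. Hence $V^\lambda=V^0+c(T-t)$, and the second formula in \eqref{eq:quadratic} gives the last assertion. In particular, (i) and (ii) hold.

Statement (ii) says that $\nabla\psi(\nabla V^\lambda)=\nabla\varphi(\nabla V^0)$. Letting $t\uparrow T$ and varying $\nabla F(0)$ gives $\nabla\psi=\nabla\varphi$. Theorem~\ref{thm:rigidity} then yields (iii).

Assume (i). Let $u\in D$ be a point of differentiability of $L$, and put $p:=\nabla L(u)$, so that $\nabla\varphi(p)=u$. Choose $F\in C_b^\infty$ with $F(x)=p^\top x-\frac12|x|^2$ near zero. Let $(\mathcal S_s)$ be the semigroup generated by $\frac12\Delta$. For $H\in\{\varphi,\psi\}$, Duhamel's formula for \eqref{eq:semilinear} gives
\[
 \nabla V(T-s,\cdot)=\mathcal S_s\nabla F
 +\int_0^s\mathcal S_{s-s'}\big[D^2V\,\nabla H(\nabla V)\big](T-s',\cdot)\,\md s' .
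\]
The function in brackets is bounded and continuous, and it equals $-\nabla H(p)$ at $(T,0)$. Since $\nabla F$ is affine near zero, it follows that
\begin{equation}\label{eq:expansion}
 \frac{\nabla V(T-s,sz)-p}{s}\longrightarrow-z-\nabla H(p)\qquad\text{as }s\downarrow0,
\end{equation}
locally uniformly in $z$.

For $H=\varphi$, the continuous map $z\mapsto z+s^{-1}(\nabla V^0(T-s,sz)-p)$ therefore converges locally uniformly to the constant $-u$. By Brouwer's theorem, it has a fixed point $z_s$ for all small $s$, with $z_s\to-u$. At $(T-s,sz_s)$ we have $\nabla V^0=p$, so the classical feedback is $u$.

By (i), the mode at this point is also $u$. This means that $\nabla V^\lambda(T-s,sz_s)\in\partial L(u)=\{p\}$. Applying \eqref{eq:expansion} with $H=\psi$ along $z_s$ gives $\nabla\psi(p)=u$.

We have shown that $\nabla L=\nabla\psi^*$ almost everywhere on $D$. Both functions are locally Lipschitz there, so $L-\psi^*$ is constant on $D$. By convexity, the suprema defining $\varphi=L^*$ and $\psi=\psi^{**}$ may be taken over $D$. Hence $\psi-\varphi$ is constant, and Theorem~\ref{thm:rigidity} yields (iii).
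\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
The gradient $\nabla\varphi$ is $1/\alpha$-Lipschitz. Hence $\widehat u$ is bounded and Lipschitz in $x$, and it defines a state process $X$. Put
\begin{gather*}
 w:=V^0-V^\lambda+c(T-t),\qquad
 \epsilon:=(\psi-\varphi)(\nabla V^\lambda)-c,\\
 R:=B_\varphi(\nabla V^0,\nabla V^\lambda),\qquad
 \mathcal A:=\partial_t+\tfrac12\Delta+(b+\widehat u)^\top\nabla .
\end{gather*}
Then $|\epsilon|\le\delta$ and $0\le R\le|\nabla w|^2/(2\alpha)$. The two HJB equations and the identity $L(\widehat u)=\widehat u^\top\nabla V^\lambda-\varphi(\nabla V^\lambda)$ give
\[
 \mathcal AV^0+f-L(\widehat u)=-R,\qquad \mathcal Aw=\epsilon-R,\qquad w(T,\cdot)=0 .
\]
By the first identity, the loss equals $\ell:=\mE\int_t^TR(s,X_s)\,\md s\ge0$.

Since $\nabla w$ is bounded, $R$ is the inner product of $\nabla w$ with a bounded vector field. The maximum principle applied to the second identity therefore gives $|w|\le\delta T$. It\^o's formula gives $w(t,x)=\ell-\mE\int_t^T\epsilon\,\md s$, so $\ell\le2\delta T$. Applying It\^o's formula to $w^2$, we obtain
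\[
 2\alpha\ell\le\mE\int_t^T|\nabla w|^2\,\md s
 =-w(t,x)^2+2\,\mE\int_t^Tw(R-\epsilon)\,\md s
 \le2\delta T\ell+2\delta^2T^2\le6\delta^2T^2 .
\]

Finally, suppose that the eigenvalues of $D^2L$ lie in $[\alpha,\beta]$. We have
\[
 \psi(p)-\varphi(p)=\lambda\log\int_{\mR^m}\exp\Big(-\frac{B_L(u,\nabla\varphi(p))}{\lambda}\Big)\,\md u .
\]
This quantity lies between $\frac{m\lambda}2\log(2\pi\lambda/\beta)$ and $\frac{m\lambda}2\log(2\pi\lambda/\alpha)$. Taking $c$ to be the midpoint gives the stated value of $\delta$.
\end{proof}

\end{document}
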